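# The Complexity of Informative Securities

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of securities is separable if, under every prior, traders can agree on its value only when that value reflects their pooled information. For one security, this can be tested by linear programming. We show that for two traders and two securities paying \$0 or \$1, the test is coNP-complete. With arbitrarily many such securities, it is complete for the universal theory of the reals. Both results also hold for three traders whose signals together determine the state.

We then determine the complexity of choosing the fewest informative securities from a menu, a problem Chen, Ruberry, and Vaughan proved NP-hard. It is complete for a class containing $\Sigma_2^p$, and it is coNP-hard even to tell whether two securities suffice or the entire menu is needed. All results concern exact aggregation under every prior, with the states listed explicitly.

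## 1 INTRODUCTION

A prediction market is useful when its prices reveal what its traders know. Whether they do depends on the securities offered. With a poor choice, every trader may be content with a price that all of them would reject after comparing notes.

**Example 1** (after [3, 8]). *Two traders each observe one bit, and a security pays \$1 if the bits differ. Under the uniform prior, both value it at \$0.50 whatever they observe, so neither learns anything.*

*Now add a security that pays the first trader's bit. If her quote reveals nothing, her bit must already be certain, and then the second trader knows the state. No prior can stall this market at an incorrect price.*

Securities that cannot stall in this way are called *separable*. Chen, Ruberry, and Vaughan [3] call them *informative* if their prices also determine the likelihood of the events of interest. They prove that finding the fewest informative securities on a given menu is NP-hard.

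Their reduction is from set cover and uses a single trader, for whom separability is automatic. It therefore leaves room to hope that a proposed design can be checked efficiently, and that a nearly optimal one can be found greedily. We show that, unless P = NP, both hopes fail once there are two traders.

Our lower bounds hold in each of two settings. The *two-trader setting* allows any signal structure for two traders, as in [3]. The *three-trader setting* has three traders whose signals together determine the state, as Ostrovsky [13] assumes. Both use only *event securities*, which pay \$0 or \$1.

- In Section 4, we show that deciding separability is coNP-complete for two event securities and $\forall\mathbb R$-complete for arbitrarily many. The problem is easy with one security or one trader. It is also easy with two event securities and two traders whose signals determine the state.

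- In Section 5.2, we show that it is coNP-hard to tell whether two securities are informative or an entire menu of at least $|\Omega|/5$ securities is needed, where $\Omega$ is the state space.

- In Section 5.3, we show that the design problem is complete for sentences with an existential Boolean quantifier followed by a universal real one. In particular, it is not in NP unless the polynomial hierarchy collapses.

The lower bounds all follow from a universality theorem: the priors at which a market stalls can encode any system of polynomial equations.

## 2 RELATED WORK

Separability originates with DeMarzo and Skiadas [5]. Ostrovsky [13] showed that it characterizes aggregation by strategic traders. He also gave a dual description of separable securities by linear inequalities, and the tractability of one security is essentially his. Chen et al. [3] extended the definition to sets and observed that two non-separable securities can be jointly separable. Our results imply that, unless NP = coNP, separable pairs have no short, efficiently checkable certificates.

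Other work identifies cases in which aggregation is guaranteed. Feigenbaum et al. [6] treat weighted threshold functions of private bits, and Galanis and Mikhalishchev [7] classify the single securities that are always separable. Kong and Schoenebeck [11] rule out false consensus when signals are substitutes. Hardness results for pricing combinatorial markets [2] rely on exponentially large state spaces. We know of no earlier hardness result for separability, and no lower bound for the design problem beyond that of [3].

Our reductions borrow several ideas. Lemma 1 is a variant of Matsui's argument [12] that one nonconvex quadratic term makes linear programming hard; see also Pardalos and Vavasis [14]. Lemma 2 uses a standard rescaling, as in [1]. Encoding linear equations in two-commodity flows is due to Itai [10], and in three-way tables to De Loera and Onn [4]. What is new here is to make the consensus price perform multiplication, while ensuring that no other price or prior produces an unintended consensus.

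## 3 THE MODEL

We follow the definitions of [3].

### 3.1 Traders and Securities

There is a finite set $\Omega$ of states. Each trader has a partition of $\Omega$, whose elements are her *signals*. The *join* is the coarsest common refinement of these partitions. In the three-trader setting, it consists of singletons. A set of $m$ securities is a map $\mathbf X:\Omega\to\mathbb R^m$.

**Definition 1** (Separability). *A distribution $P$ on $\Omega$ is a* consensus *at price $v\in\mathbb R^m$ if*
$$\sum_{\omega\in S}P(\omega)\,(\mathbf X(\omega)-v)=0 \tag{1}$$
*for every signal $S$ of every trader. The consensus is* false *if (1) fails for some element $S$ of the join. The securities are* separable *if there is no false consensus.*

Summing (1) over one trader's signals gives $v=\mathrm E_P[\mathbf X]$. A false consensus is therefore never supported within one element of the join. For event securities, its price is never in $\{0,1\}^m$, since such a price forces $\mathbf X=v$ almost surely.

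**Definition 2** (Informativeness). *The securities* distinguish *an event $E$ if $\mathrm E_Q[\mathbf X]=\mathrm E_{Q'}[\mathbf X]$ implies $Q(E)=Q'(E)$ whenever each of $Q,Q'$ is supported within an element of the join. They are* informative *on $E$ if they are separable and distinguish $E$.*

### 3.2 Computational Problems

Inputs list the states, partitions, and rational payoffs explicitly. SEPARABILITY asks whether $\mathbf X$ is separable. INFORMATIVE SET gives an event, a menu of securities, and a budget, and asks whether some subset of the menu within the budget is informative on the event. INFORMATIVE EVENT SET is its restriction to event securities.

Let $\varphi$ denote a Boolean combination of polynomial equations and inequalities with integer coefficients. The class $\forall\mathbb R$ consists of the problems reducible in polynomial time to deciding sentences $\forall y\in\mathbb R^n\,\varphi(y)$. We write $\exists^B\forall\mathbb R$ for the analogous class defined by sentences
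$$\exists b\in\{0,1\}^r\ \ \forall y\in\mathbb R^n\ \ \varphi(b,y).$$
It contains both $\Sigma_2^p$ and $\forall\mathbb R$. See [16] for background.

## 4 VERIFICATION

In this section we study the problem of checking a given market.

**Theorem 1.** *In both the two-trader and three-trader settings,* SEPARABILITY *is coNP-complete for two event securities and $\forall\mathbb R$-complete for arbitrarily many event securities.*

The same lower bounds apply to checking informativeness: let $E$ be the event on which the first security pays.

### 4.1 Upper Bounds

**Proposition 1.** SEPARABILITY *is in $\forall\mathbb R$. It is in coNP for any fixed number of securities, and in P for one security or one trader.*

*Proof.* The first claim follows from Definition 1. With one trader the signals are the elements of the join, so no consensus is false.

For a given $v$, a false consensus exists exactly when the following linear system is feasible for some join element $J$, coordinate $h$, and choice of sign:
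$$w\ge0,\qquad \sum_{\omega\in S}w(\omega)(\mathbf X(\omega)-v)=0\ \text{ for all signals }S,\qquad \sum_{\omega\in J}w(\omega)(x_h(\omega)-v_h)=\pm1.$$

For one security, use the variables $w(\omega)(x(\omega)-v)$. The system then depends on $v$ only through the signs of $x(\omega)-v$. There are at most $2|\Omega|+1$ sign patterns, so polynomially many linear programs suffice.

For fixed $m$, a feasible system has a basic feasible solution. Guess $J$, $h$, the sign, and a nonsingular square submatrix defining that solution. By Cramer's rule, nonsingularity and feasibility become polynomial conditions on $v$ of degree $O(|\Omega|)$. These can be computed by interpolation. Their satisfiability in a fixed number of real variables is decidable in polynomial time [15], so non-separability is in NP. $\square$

The next result explains why our second setting has three traders.

**Proposition 2.** SEPARABILITY *is in P for two event securities and two traders whose join consists of singletons.*

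*Proof.* We show that if a false consensus exists, one exists with price in $\{0,\frac14,\frac12,\frac34,1\}^2$. Each of these prices can be tested by linear programming.

Suppose first that the price $v=(p,q)$ lies on no side or diagonal of the unit square. By symmetry, assume $0<p<\min(q,1-q)$. Every signal of positive probability then gives positive probability to both payoffs $(0,0)$ and $(0,1)$. View the states in the support as edges between the two traders' signals. Direct those paying $(0,0)$ toward trader 2 and those paying $(0,1)$ toward trader 1. Every vertex has an outgoing edge, so there is a directed cycle. The uniform distribution on it is a false consensus at $(0,\frac12)$.

Otherwise, unless $v$ is the center, it lies inside a side or a half-diagonal. Let $v'$ be the midpoint of that segment. Some invertible linear map takes $\ell-v$ to a positive multiple of $\ell-v'$ for every payoff $\ell$ in the support. On a side, this holds because only its two endpoints occur. For $v=(p,p)$ with $0<p<\frac12$, use the basis $(1,0)-v,\ (0,1)-v$; the other two vectors are a positive and a negative multiple of its sum. The remaining half-diagonals are symmetric. Rescaling the probabilities gives a false consensus at $v'$. $\square$

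### 4.2 Universality

The lower bounds use the following normal form.

**Definition 3** (Parabola system). *A* parabola system of order $k\ge1$ *is an integer matrix $A$, written in unary, with columns $0,\dots,d$, where $d\ge2k$. Every $z\ge0$ with $Az=0$ must satisfy*
$$z_i\le z_0\ \text{ for all } i,\qquad z_0/4\le z_j\le 3z_0/4\ \text{ for } 1\le j\le k.$$
*A* solution *is a vector $z\ge0$ with $Az=0$, $z_0=1$, and $z_{k+j}=z_j^2$ for $1\le j\le k$.*

We may specify $A$ by linear equations and weak inequalities with small coefficients, provided they include the bounds $0\le z_i\le1$ and $\frac14\le z_j\le\frac34$. To obtain the matrix, multiply constants by $z_0$, clear denominators, and replace each inequality $g\cdot z\ge0$ by $g\cdot z=\|g\|_1z_{\rm new}$.

**Theorem 2** (Universality). *From a parabola system of order $k$ one can construct, in polynomial time, each of the following:*

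*(a) a market in the two-trader setting with $k+1$ event securities;*

*(b) a market in the three-trader setting with $2k$ event securities.*

*Each has marked states $\omega_0,\dots,\omega_d$. Every false consensus $P$ has $P(\omega_0)>0$, and the vectors $\big(P(\omega_i)/P(\omega_0)\big)_{i=0}^d$ arising from false consensuses are exactly the solutions of the system.*

We prove this in Sections 4.3 and 4.4. It already shows that trying priors may never expose a flawed design.

**Example 2.** *Apply Theorem 2 to the system of order one that requires $z_2=\frac12$. The resulting two event securities are non-separable, but every false consensus has $P(\omega_1)/P(\omega_0)=1/\sqrt2$.*

*Traders who take turns announcing their expectations therefore aggregate their information from every rational prior. Indeed, the set of states consistent with their announcements eventually stops shrinking. The prior conditioned on that set is then a rational consensus, which cannot be false.*

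Two lemmas describe what parabola systems can express.

**Lemma 1.** *From a 3-CNF formula one can compute in polynomial time a parabola system of order one that has a solution exactly when the formula is satisfiable.*

*Proof.* For a formula with $n$ variables, take $x_i,y_i,s_i,t_i\in[0,1]$ and put $s_0=t_0=0$. For $1\le i\le n$, impose
$$4t_i=3x_i+t_{i-1},\qquad 16s_i=9x_i+6y_i+s_{i-1},\qquad y_i\ge x_i+t_{i-1}-1 .$$
Require the literals of each clause, written as $x_i$ or $1-x_i$, to sum to at least one. Set $z_1=\frac14+\frac12t_n$ and $z_2=\frac1{16}+\frac14t_n+\frac14s_n$. Then $z_2=z_1^2$ exactly when $s_n=t_n^2$.

A satisfying assignment gives a solution with $y_i=x_it_{i-1}$ and $s_i=t_i^2$. Conversely, the constraints imply
$$x_it_{i-1}-y_i\le\min\{x_it_{i-1},\,(1-x_i)(1-t_{i-1})\}\le x_i(1-x_i).$$
Consequently,
$$16(s_i-t_i^2)\ge 3x_i(1-x_i)+(s_{i-1}-t_{i-1}^2).$$
So $s_n=t_n^2$ forces every $x_i$ to be 0 or 1, and these values satisfy the formula. $\square$

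**Lemma 2.** *From a quantifier-free real formula $\psi(b_1,\dots,b_r,y)$, with $r\ge0$, one can compute in polynomial time a parabola system with designated variables $z_{i,0},z_{i,1}$ for $1\le i\le r$, such that:*

1. *In no solution do $z_{i,0}$ and $z_{i,1}$ both vanish.*
2. *For each $\beta\in\{0,1\}^r$, the sentence $\exists y\,\psi(\beta,y)$ holds exactly when some solution has $z_{i,\beta_i}=0$ for all $i$.*

*Proof.* Push negations to the atoms. Using new existential variables, express $f>0$, $f\ge0$, and $f\ne0$ as $fw^2=1$, $f=w^2$, and $fw=1$. Express disjunctions by products and conjunctions by sums of squares. Naming every intermediate value leaves a conjunction of equations of the forms $y=1$, $y+y'=y''$, and $yy'=y''$. The $b_i$ are among its variables.

We use the ball theorem [9, 17]: a solvable system of such equations has a solution with all coordinates at most $2^{2^N}$ in absolute value, where $N$ is a fixed polynomial in its length. One $N$ serves for all substitutions $b=\beta$.

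Introduce $\varepsilon_0=\frac18$ and $\varepsilon_{h+1}=\varepsilon_h^2$, and put $\varepsilon=\varepsilon_{N+1}$. Replace each variable $y$ by $u=\varepsilon y$, so the equations become $u=\varepsilon$, $u+u'=u''$, and $uu'=\varepsilon u''$. We may confine these variables to $[-\frac18,\frac18]$ without changing solvability for any $\beta$. Store them shifted by $\frac12$, and eliminate each product using
$$2uu'=(\tfrac12+u+u')^2-(\tfrac12+u)^2-(\tfrac12+u')^2+\tfrac14 .$$
Each quantity squared lies in $[\frac14,\frac34]$ and receives a new pair $z_j,z_{k+j}$. Finally, let $z_{i,0}$ be the scaled variable $\varepsilon b_i$, and let $z_{i,1}=\varepsilon-z_{i,0}$. Both claims follow since $\varepsilon>0$. $\square$

*Proof of Theorem 1.* Membership is Proposition 1. For $k=1$, both markets of Theorem 2 have two securities, so Lemma 1 gives coNP-hardness. Lemma 2 with $r=0$ and $\psi=\neg\varphi$ gives $\forall\mathbb R$-hardness. $\square$

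### 4.3 Two Traders

To prove Theorem 2(a), we first write a system of flow equations and then realize it as a market. Payoffs lie in $\{0,1\}^{k+1}$, with unit vectors $e_0,\dots,e_k$. Prices are written $v=(p,q_1,\dots,q_k)$.

**Wires.** A *wire* $a$ has a set of payoff vectors $\ell$, each of which will receive a weight $w(a,\ell)\ge0$. Its *mass* and *flow* are
$$|a|=\sum_\ell w(a,\ell),\qquad f(a)=\sum_\ell w(a,\ell)(\ell-v).$$

For $1\le j\le k$, variables $j$ and $k+j$ have *type* $j$. All other variables have type 1. Let $Z_j=\{0\}\cup\{e_h:1\le h\le k,\ h\ne j\}$ and $K=\sum_{r,i}|A_{ri}|+k+5$. Each variable of type $j$ has its own copy of the following wires.

| Wire | Payoff set | Coordinates $0$ and $j$ |
|---|---|---|
| ports $y_1,\dots,y_K$ and output $y'$ | $\{e_0\}$ | $(1,0)$ |
| $c_s$, for even $s$ with $0\le s\le K$ | $\{e_0+e_j\}$ | $(1,1)$ |
| $c_s$, for odd $s$ with $1\le s\le K$ | $Z_j$ | $(0,0)$ |
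| $g$ | $e_j+Z_j$ | $(0,1)$ |

They are subject to
$$f(y_s)=f(c_{s-1})+f(c_s)\quad(1\le s\le K),\qquad f(c_0)=f(y')+f(g). \tag{2}$$

Write $y'_i$ for the output of variable $i$, and $\langle i\rangle$ for the flow on one of its ports. Each occurrence of $\langle i\rangle$ uses a different port, never $y_1$, and an integer multiple stands for a sum of separate occurrences. The remaining equations are
$$\sum_{i:A_{ri}>0}A_{ri}\langle i\rangle=\sum_{i:A_{ri}<0}|A_{ri}|\langle i\rangle\quad\text{for each row } r, \tag{3}$$
$$f(y'_j)=\langle0\rangle,\qquad f(y'_{k+j})=\langle j\rangle\quad\text{for }1\le j\le k, \tag{4}$$
$$f(y'_i)+f(\sigma_i)=4\langle i\rangle\quad\text{for } i\notin\{1,\dots,2k\}. \tag{5}$$
Here $\sigma_i$ is a new slack wire with payoff set $\{e_0\}$.

Every wire occurs in one or two equations. Call the wires in the last two rows of the table *wide*, and all others *narrow*. Each equation contains at most one wide wire.

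The next lemma shows how the price performs multiplication.

**Lemma 3.** *For a variable of type $j$, put $q=q_j$ and suppose $0<p,q<1$. Coordinates $0$ and $j$ of (2) hold exactly when there are $\lambda,\mu$ with $\lambda q=\mu(1-p-q)$ and*
$$|y_s|=\lambda(q-p),\quad |c_{\rm even}|=\lambda q,\quad |c_{\rm odd}|=\lambda(1-p),\quad |y'|=\mu(1-q),\quad |g|=\mu(1-p).$$
*In that case $|y_s|=\tau(p,q)\,|y'|$, where*
$$\tau(p,q)=\Big(1-\frac pq\Big)\Big(1-\frac p{1-q}\Big).$$

*Proof.* Any three corners of the square are affinely independent. In these two coordinates, each equation in (2) is therefore a linear system of rank two in three masses. Substitution verifies that the displayed masses span its solutions. Consecutive port equations share a wire, and $q$ and $1-p$ are positive, so they have the same $\lambda$. The two expressions for $|c_0|$ give $\lambda q=\mu(1-p-q)$. $\square$

**The market.** Build a graph with one node for each equation. For each occurrence of a wire in an equation, attach a new path to that node. The path has one edge if the occurrence is on the left side and two edges if it is on the right. These edges are *free*, and have payoff set $U=\{0,e_0,\dots,e_k\}$.

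A wire that occurs twice becomes an edge joining the far ends of its two paths. A wire that occurs once becomes a loop at the far end of its path. Define flows on free edges as for wires, and count a loop once. If the flows at every node sum to zero, signs alternate along each path, and the conditions at the equation nodes are exactly (2)–(5).

A state is a triple $(u,u',\ell)$, where $(u,u')$ is an ordered pair of adjacent nodes and $\ell$ belongs to that edge's payoff set. A loop has $u=u'$. Trader 1 observes $u$, trader 2 observes $u'$, and the securities pay $\ell$. Port $y_1$ of variable $i$ is a loop with a single state, which we mark $\omega_i$.

Given $P$ and $v$, put
$$F(u,u')=\sum_\ell P(u,u',\ell)(\ell-v).$$
Then $P$ is a consensus at $v$ exactly when every row and column of $F$ sums to zero. The consensus is false exactly when $F\ne0$.

*Proof of Theorem 2(a).* **From a solution to a false consensus.** Let $z$ be a solution and set $p=1/(20k)$. Since $\tau(p,p)=0$ and $\tau(p,10p)\ge0.81$, there are $q_j\in(p,10p]$ with $\tau(p,q_j)=z_j$. Note that $p+\sum_jq_j<1$.

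For variable $i$ of type $j$, use the masses of Lemma 3 with $\lambda=z_i/(q_j-p)$. On each odd $c_s$, put weight $\lambda q_h$ on $e_h$ for $h\ne0,j$, and the remaining mass on $0$. On $g$, put weight $\mu q_h$ on $e_j+e_h$ for the same $h$, and the remaining mass on $e_j$. Both remainders are nonnegative.

Lemma 3 gives coordinates $0$ and $j$ of (2). In any other coordinate $h$, the equations read
$$-\lambda(q_j-p)q_h=-\lambda q_jq_h+\lambda pq_h,\qquad -\mu(1-p-q_j)q_h=-\mu(1-q_j)q_h+\mu pq_h,$$
and both hold.

The ports have mass $z_i$ and the output has mass $z_i/z_j$. Since $z$ is a solution, (3) and (4) hold. Since $z_1\ge\frac14$, nonnegative slacks satisfy (5).

The price is interior to the convex hull of $U$, so free edges can carry any required flow. Give each state the weight of its payoff on its edge, and normalize. This is a consensus with $P(\omega_i)$ proportional to $z_i$. It is false because $\{\omega_0\}$ is a join element with positive probability and payoff $e_0\ne v$.

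**From a false consensus to a solution.** Let $P$ be a false consensus at $v$, and recall that $v$ is not a payoff vector. Weight each edge by averaging $P(u,u',\ell)$ and $P(u',u,\ell)$. The flows at every node then sum to zero, so (2)–(5) hold.

*Some wire has nonzero flow.* Suppose not. Then narrow wires have zero mass, so $F$ is supported on free edges and wide wires. Each equation has at most one wide wire, so every component of that subgraph is a tree with at most one added loop. The corresponding bipartite graph of rows and columns is a forest. A matrix supported on a forest with zero row and column sums is zero, as one sees by removing leaves. This contradicts $F\ne0$.

*If $(p,q_j)$ is on the boundary of the square, all flows in (2) vanish for variables of type $j$.* Since $v=\mathrm E_P[\mathbf X]$, a wire has positive mass only if its corner lies in the smallest face containing $(p,q_j)$. There are two cases.

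- If that face is a corner, at most one wire in each equation has positive mass. The equation makes its flow zero.
- If the face is a side, at most one wire on the right of each equation has positive mass, because those two wires have opposite corners. The two ends of the side lie in opposite directions from $(p,q_j)$. The two sides of the equation can therefore agree only if all three masses vanish.

Together with Lemma 3, this shows that at any price the ports of variable $i$ have a common mass $z_i=P(\omega_i)$. It also shows that if the output has mass zero, all of that variable's flows in (2) vanish.

Equations (3)–(5) involve only the payoff $e_0\ne v$, so they hold for masses. In particular, $Az=0$. If $z_0=0$, then $z=0$, and (4) and (5) make all outputs and slacks vanish. Every wire would then have zero flow, which we excluded.

Thus $z_0>0$, and so $z_j>0$ for $1\le j\le k$. Every $(p,q_j)$ is therefore interior. Lemma 3 and (4) give
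$$z_j=\tau(p,q_j)\,z_0,\qquad z_{k+j}=\tau(p,q_j)\,z_j .$$
Hence $z/z_0$ is a solution. $\square$

### 4.4 Three Traders

Free edges contain states that no trader can tell apart, so Theorem 2(b) needs a different construction.

Let $a_1,b_1,\dots,a_k,b_k$ be the unit vectors of $\mathbb R^{2k}$, and put $c_j=a_j+b_j$. Write $v=\sum_j(p_ja_j+q_jb_j)$ and $\rho=1-\sum_jq_j$. Let $L_0=\{0,b_1,c_1,\dots,b_k,c_k\}$, and obtain $L_j$ from $L_0$ by replacing $c_j$ with $a_j$. Each of these sets is an affine basis, and the barycentric coordinates of $v$ are as follows.

- In $L_0$, they are $\rho$ on $0$, $q_h-p_h$ on $b_h$, and $p_h$ on $c_h$.
- In $L_j$, they are $\rho-p_j$ on $0$, $q_j$ on $b_j$, and $p_j$ on $a_j$. The others are as in $L_0$.

**Blocks.** Each variable $i$ has a *block* with payoff set $L_0$. For each $j$, there are also two blocks with payoff set $L_j$, the *gates* $(j,0,j)$ and $(j,j,k+j)$. An *atom* is a pair $(B,\ell)$ consisting of a block and one of its payoffs.

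Nonnegative weights $w$ on atoms are *balanced at $v$* if $\sum_\ell w(B,\ell)(\ell-v)=0$ for each block $B$. Equivalently, each block's weights are its total mass times the barycentric coordinates of $v$. We impose
$$\sum_iA_{ri}\,w(i,\ell)=0\quad\text{for every row } r\text{ and every }\ell\in L_0. \tag{6}$$
For each gate $\gamma=(j,i,i')$, we also impose
$$w(\gamma,b_j)=w(i,b_j),\qquad w(\gamma,0)=w(i',0),\qquad 2w(\gamma,\ell)=w(i,\ell)+w(i',\ell), \tag{7}$$
where the last equation ranges over $\ell\in\{b_h,c_h:h\ne j\}$.

Each equation has the form $g\cdot w=0$, for an integer vector $g$ supported on atoms with a common payoff $\ell_g$.

**The market.** Let $C$ be one more than the largest absolute coefficient. Let $R$ be the least prime exceeding both $2k$ and $2C$ times the number of equations. Number each block's payoffs $\iota(\ell)=0,\dots,2k$.

The states are the copies $(B,\ell,s)$ of the atoms, for $s\in\mathbb Z_R$, and the securities pay $\ell$.

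- Trader 1 observes $(B,s)$.
- Trader 2 observes $(B,s+\iota(\ell))$.
- Trader 3 has one signal for each equation $g$, containing $C+g(B,\ell)$ copies of every atom $(B,\ell)$. These signals are chosen to be disjoint, and one further signal holds the remaining states.

The first two signals determine the state. Mark $\omega_i=(i,0,0)$.

**Lemma 4.** *For $v\notin\{0,1\}^{2k}$, a distribution $P$ is a consensus at $v$ exactly when $P(B,\ell,s)=w(B,\ell)$ for weights $w$ that are balanced at $v$ and satisfy (6) and (7). Every such consensus is false.*

*Proof.* Let $P$ be a consensus. Fix a block $B$ of positive probability, and let $\alpha$ be the barycentric coordinates of $v$ in its payoff set. The first two traders' conditions give
$$P(B,\ell,s)=\kappa_s\,\alpha(\ell)=\kappa'_{s+\iota(\ell)}\,\alpha(\ell)$$
for some nonnegative $\kappa,\kappa'$. Since $v$ is not a payoff, at least two coordinates $\alpha(\ell)$ are positive. So $\kappa'$ is invariant under a nonzero shift of $\mathbb Z_R$, and is constant because $R$ is prime. Thus $P$ is independent of $s$, and its weights are balanced. Conversely, all balanced weights satisfy the first two traders' conditions.

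For balanced weights, the sum in (1) over trader 3's signal for $g$ is $(g\cdot w)(\ell_g-v)$. It vanishes exactly when $g\cdot w=0$. The condition for her last signal follows by subtraction. Finally, the consensus is false because the join consists of singletons and no state pays $v$. $\square$

*Proof of Theorem 2(b).* For balanced weights, let $z_i$ be the mass of variable block $i$. Then (6) says that $Az=0$. For a gate $(j,i,i')$ of mass $y$, (7) implies
$$yq_j=z_i(q_j-p_j),\qquad y(\rho-p_j)=z_{i'}\rho,\qquad (2y-z_i-z_{i'})q_h=0\quad(h\ne j). \tag{8}$$
Conversely, the first two of these equations and $2y=z_i+z_{i'}$ imply (7).

Given a solution $z$, set
$$q_j=\frac{2\rho}{1+z_j},\qquad p_j=\frac{\rho(1-z_j)}{1+z_j},$$
choosing $\rho>0$ so that $\rho+\sum_jq_j=1$. All barycentric coordinates are positive. Give each gate mass $y=(z_i+z_{i'})/2$. Since $z_{i'}=z_jz_i$, equations (8) hold. After normalization, Lemma 4 gives a false consensus with $P(\omega_i)$ proportional to $z_i$.

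Now take any false consensus, and let $w$ be its weights from Lemma 4. If $z_0=0$, all variable blocks vanish. By (7), each gate then has weight only on $a_j\ne v$, so it vanishes too. This is impossible, and we may rescale to $z_0=1$. It follows that $\rho\ge0$ and $0\le p_j\le q_j$.

Suppose $\rho=0$. Choose $j$ with $q_j>0$, and consider gate $(j,0,j)$. By (8), either $p_j=0$ and $y=1$, or $p_j=q_j$ and $y=0$. In both cases $2y\ne1+z_j$, since $\frac14\le z_j\le\frac34$. Hence $q_h=0$ for all $h\ne j$, and $v\in\{b_j,c_j\}$. A false consensus cannot have this price, so $\rho>0$.

Suppose $q_j=0$ for some $j$. Then $p_j=0$, and gate $(j,0,j)$ has $y=z_j$. Again $2y\ne1+z_j$, so every $q_h$ vanishes and $v=0$. This is also impossible.

Thus $\rho$ and all $q_j$ are positive. By (8), both gates for $j$ satisfy
$$z_{i'}=(1-p_j/q_j)(1-p_j/\rho)\,z_i .$$
Hence $z_{k+j}=z_j^2$, and $z$ is a solution. Finally, $P(\omega_i)$ is a fixed positive multiple of $\rho z_i$. $\square$

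## 5 SECURITY DESIGN

We now turn to choosing securities from a menu. Adding a security can remove one false consensus while creating another. Our reductions use both effects.

### 5.1 Combining Markets

Take a disjoint union of markets, and let every trader observe which component contains the state. A set of securities is separable on the union exactly when it is separable on each component. Indeed, a false consensus can be conditioned on a component witnessing its falsity, or extended by zero from a component. Unspecified payoffs below are zero.

Our instances have a *main component* given by Theorem 2. We call its securities the *core*. The *switch* $s_i$ is a security that, within the main component, pays \$1 only at $\omega_i$.

**Lemma 5.** *On the main component, the core together with $\{s_i:i\in I\}$ is non-separable exactly when some solution has $z_i=0$ for all $i\in I$.*

*Proof.* Such a solution gives a false consensus on whose support these switches are zero. It remains false when they are added at price zero.

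Conversely, let $P$ be a false consensus for the enlarged set. If $P(\omega_i)>0$ for some $i\in I$, then $s_i$ has positive price, so every signal of positive probability contains $\omega_i$. Then $P$ is supported within one join element, which is impossible. The switches therefore vanish on the support, and $P$ is a false consensus for the core. Theorem 2 supplies the solution. $\square$

For a security $a$ and a set $D$ of other securities, the *requirement* $a\Rightarrow D$ is a copy of the four states of Example 1. Security $a$ pays when the bits differ, and each security in $D$ pays trader 1's bit. Trader 3, if present, observes only the component.

**Lemma 6.** *A set $T$ is non-separable on the requirement $a\Rightarrow D$ exactly when $a\in T$ and $T\cap D=\emptyset$.*

*Proof.* If $T$ meets $D$, trader 1's bit is constant on the support of any consensus. Each signal of trader 2 then contains at most one state of the support, so the consensus is not false. If $T$ misses $D$ and contains $a$, the uniform distribution is a false consensus. Otherwise all payoffs are zero. $\square$

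Finally, fix a core security $x$, and let the event of interest be $E=\{x=1\}$. Add two one-state components whose payoffs differ only in $x$. A subset of the menu now distinguishes $E$ exactly when it contains $x$. All of these additions preserve both settings.

### 5.2 Approximate Design

**Theorem 3.** *In either setting, consider instances with one event of interest and a menu of at least $|\Omega|/5$ event securities, where the whole menu is informative. It is coNP-hard to distinguish the following cases:*

1. *Some two securities on the menu form an informative set.*
2. *No proper subset of the menu is informative.*

*Proof.* Apply Lemma 1 and Theorem 2 to a 3-CNF formula. Let the main component have $N$ states and core $\{x,x'\}$. The menu is $\{x,x',s_0,h_1,\dots,h_N\}$, where the $h_t$ are new securities. Add the requirements $x\Rightarrow\{x'\}$ and $s_0\Rightarrow\{h_t\}$ for every $t$. There are $5N+6$ states and $N+3$ securities.

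The whole menu is informative by Lemmas 5 and 6, since no solution has $z_0=0$. If the formula is unsatisfiable, the core alone is informative.

Suppose the formula is satisfiable. An informative set must contain $x$, and hence $x'$. By Lemma 5 it must contain $s_0$, and hence every $h_t$. $\square$

Unless P = NP, no polynomial-time algorithm therefore has approximation ratio below $|\Omega|/10$. For informative menus, this order is tight. Informativeness depends only on the linear span of the securities, so any basis of the menu is an informative set of size at most $|\Omega|$.

### 5.3 Exact Design

**Theorem 4.** INFORMATIVE SET *and* INFORMATIVE EVENT SET *are $\exists^B\forall\mathbb R$-complete. Hardness holds in either setting, with one event of interest and a menu that is itself informative.*

*Proof.* For membership, use Boolean variables $b_h$ to select a subset within the budget, and replace each security $x_h$ by $b_hx_h$. Definitions 1 and 2 are then universal real conditions of polynomial length.

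For hardness, take a sentence $\exists b\in\{0,1\}^r\,\forall y\,\varphi(b,y)$, where we may assume $r\ge1$. Apply Lemma 2 to $\neg\varphi$, and then apply Theorem 2. The menu consists of the $m$ core securities and the switches $s_{i,0},s_{i,1}$ for the variables $z_{i,0},z_{i,1}$. Add the requirement $x\Rightarrow\{x'\}$ for every other core security $x'$, and $x\Rightarrow\{s_{i,0},s_{i,1}\}$ for every $i$. Set the budget to $m+r$.

The whole menu is informative, because $z_{i,0}$ and $z_{i,1}$ never both vanish. An informative set within the budget must consist of the core and exactly one switch $s_{i,\beta_i}$ from each pair. By Lemmas 2, 5, and 6, this set is informative exactly when $\forall y\,\varphi(\beta,y)$ holds. $\square$

## 6 CONCLUSION

We determined the complexity of checking separability and of finding the fewest informative securities on a menu. Separability of one security is a linear question. With two event securities, the consensus price can perform multiplication, and this already makes verification hard and rules out sublinear approximation ratios for design unless P = NP.

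We have not classified separability for two traders whose signals determine the state, beyond one security or two event securities. Our lower bounds also concern exact consensus under arbitrary priors, and Example 2 shows that the offending priors can be exceptional. Understanding the complexity of approximate informativeness is a natural next step.
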